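# The grid-independent Trotter error of Quantum Hamiltonian Descent and the Lindelöf hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a digital quantum computer, Quantum Hamiltonian Descent (QHD) runs as a product formula with $R$ steps on a grid. Burato and Banchi proved an $O(1/R)$ error bound that is independent of the grid for smooth periodic cost functions, and linear in the number $d$ of parameters for circuits. Here we determine how far these bounds can be improved, for a fixed exponential curve and the time steps that they designed for circuits. The answer is given by the Lindelöf function $\mu$, the growth exponent of the Riemann zeta function. For $d\ge3$, $0<\alpha<1$, and step counts obeying a divisibility condition, the grid-independent order of convergence on a Baire-generic $\alpha$-Hölder function is exactly the solution $\gamma$ of $\mu(1-\gamma)=\alpha/2$. This order exceeds $\alpha$, whereas equal steps give $\alpha/2$. We also prove that, for $d\geq3$, the best order of any deterministic product formula with bounded total potential angle is $(1+\alpha)/2$. Their steps are therefore optimal for every $\alpha$ if and only if the Lindelöf hypothesis holds. For circuits and the same step counts, the infimum of the exponents $\theta$ in an error bound $O(d^\theta R^{-\gamma})$, $0<\gamma<1$, is $\mu(1-\gamma)$.

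## 1 Introduction

Quantum Hamiltonian Descent [2] searches for the minimum of a function $f$ by evolving a wavefunction under $\hat H(t)=a(t)\hat{\boldsymbol p}^2/2+b(t)f(\hat{\boldsymbol x})$. A gate-based implementation stores each of the $d$ variables in $q$ qubits and alternates $R$ potential steps with kinetic steps. Burato and Banchi [1] analyzed this implementation in the interaction picture [3] and adapted it to the training of parametric circuits. Their error bound is $O(1/R)$ uniformly in $q$ if the Fourier coefficients of $f$ satisfy $\sum_{\boldsymbol m}|\tilde f_{\boldsymbol m}||\boldsymbol m|^2<\infty$. It grows like $4^q$ if the periodic extension of $f$ is discontinuous, and it is $O(d/R)$ for cost functions defined by circuits. For circuits they propose a ratio $r=b/a$ that is exponential in the kinetic time $\tau=\int a\,dt$, traversed with constant $b$.

This leaves two questions: what rate survives, uniformly in the grid, when $f$ is not smooth, and what is the true power of $d$? Grid-independent bounds for smooth potentials go back to Jahnke and Lubich [4], see also [5]. For rough potentials and equal steps, fractional rates were obtained in [6, 7]. The estimates of [7] gain half an order per derivative of $f\psi$, which corresponds to order $\alpha/2$ for an $\alpha$-Hölder potential. Bao, Ma and Wang [8] reach first order for bounded potentials, but under a step restriction that amounts to $R\gtrsim4^q$. Drawing new random times in every run removes the need for regularity [9, 10]. Our subject is deterministic formulas such as that of [1], for which we know of no earlier grid-independent order above $\alpha/2$ on the Hölder class.

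In this work we answer both questions for the constant-$b$ steps of [1]. The starting point is that their kinetic times are the logarithms of an arithmetic progression. A transition of energy $E$ therefore collects the phases $\sum_n(n+u)^{it}$, with $t$ proportional to $E$. These are partial sums of a zeta function. We show that they control the full Trotter error, at finite coupling, from above and from below. For generic $\alpha$-Hölder functions in $d\ge3$, under the conditions of Theorems 1 and 2, the outcome is the following.

| Time steps | Grid-independent order |
|---|---|
| Equally spaced in $\tau$ | $\alpha/2$ |
| Constant $b$, as in [1] | the $\gamma$ with $\mu(1-\gamma)=\alpha/2$; always $\gamma>\alpha$ |
| Best deterministic choice | $(1+\alpha)/2$ |

Several ingredients are borrowed. The energy bound on the exact trajectory is from [1]. Cancellation between steps is exploited by summation by parts, as in [8]. The link between $\mu$ and zeta sums is classical [11], and we prove no new estimate on $\zeta$. The last row of the table uses the rank argument behind the Welch bound [15] and stratified sampling [16].

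Section 2 fixes the setting and introduces the zeta sums. Sections 3 and 4 state the results for classical and quantum functions, and Section 5 lists what is left open. The proofs are in Appendices A–D.

## 2 Digital Quantum Hamiltonian Descent

### 2.1 Product formulas and their order

The domain is $[0,2\pi)^d$, with $N=2^q\ge4$ grid points per dimension. The momentum eigenvectors $|\boldsymbol m\rangle$, with $\boldsymbol m\in\{-N/2,\dots,N/2-1\}^d$, diagonalize the kinetic operator: $\hat T|\boldsymbol m\rangle=\frac12|\boldsymbol m|^2|\boldsymbol m\rangle$. Cost functions are real with $|f|\le1$, and we write $\hat f=f(\hat{\boldsymbol x})$.

We fix $k>0$ and $0\le r_0<r_{\rm f}$. **All constants may depend on these three numbers.** With the origin of kinetic time at the end of the run, the curve is $r(\tau)=r_{\rm f}e^{k\tau}$ on $[\tau_{\rm in},0]$, where $r(\tau_{\rm in})=r_0$, and $r=0$ elsewhere. The exact state starts from the uniform superposition $|\boldsymbol0\rangle$ and obeys

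$$i\psi'(\tau)=\big[\hat T+r(\tau)\hat f\big]\psi(\tau).$$

The total potential angle is $\Lambda=\int r\,d\tau=(r_{\rm f}-r_0)/k$. The case $r_0=0$, where $\tau_{\rm in}=-\infty$, is defined as the limit $r_0\to0$. This limit exists because $r$ is integrable and $\hat T|\boldsymbol0\rangle=0$.

Let $\hat F(\tau)=e^{i\tau\hat T}\hat fe^{-i\tau\hat T}$. Any alternation of kinetic steps with $R$ potential steps produces a state

$$\tilde\psi=e^{-i\varphi_R\hat F(\tau_R)}\cdots e^{-i\varphi_1\hat F(\tau_1)}|\boldsymbol0\rangle \tag{1}$$

for some real times $\tau_j$ and real angles $\varphi_j$. We write $\mathcal E_R(f,q)$ for the trace distance between $\tilde\psi$ and $\psi(0)$. It agrees with the Trotter error of [1] within a factor $\sqrt2$.

A *scheme* is a choice of one formula (1) for each $R$ in an infinite set, independent of $f$ and $q$, such that $\sum_j|\varphi_j|\le\Phi$ for some constant $\Phi$. Negative steps are allowed, so Suzuki formulas of any fixed order are included. The *order* of a scheme on $f$ is

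$$\operatorname{ord}(f)=\sup\Big\{\gamma\ge0:\ \sup_q\mathcal E_R(f,q)=O(R^{-\gamma})\Big\}.$$

Our analysis rests on the *defect* of the formula,

$$\Delta(\omega)=\sum_j\varphi_je^{i\omega\tau_j}-\tilde r(\omega),\qquad \tilde r(\omega)=\int r(\tau)e^{i\omega\tau}d\tau=\frac{r_{\rm f}-r_0e^{i\omega\tau_{\rm in}}}{k+i\omega}. \tag{2}$$

We write $\Delta(\tau,\omega)$ when the sum and the integral are restricted to times $\le\tau$.

### 2.2 The logarithmic scheme and zeta sums

The constant-$b$ steps of [1, Sec. 4.1] are

$$\varphi_j=\frac\Lambda R,\qquad \tau_j=\frac1k\ln\frac{\kappa+j-\frac12}{\kappa+R},\qquad \kappa=\frac{R\,r_0}{r_{\rm f}-r_0}. \tag{3}$$

We call (3) the *logarithmic scheme*. In [1] it is used for circuits only, and we apply it to classical functions too.

When $r_0/r_{\rm f}$ is rational, the *aligned* logarithmic scheme is its restriction to those $R$ for which $\kappa$ is an integer. For $r_0=0$ this is no restriction. For the values $r_0=10^{-4}$ and $r_{\rm f}=10$ of [1], it selects the multiples of $99999$.

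For $0<u\le1$ and $x\ge0$, define

$$Z_u(x,t)=\sum_{n\ge0,\ n+u\le x}(n+u)^{it}-\frac{x^{1+it}}{1+it}.$$

The substitution $x=(\kappa+R)e^{k\tau}$ turns $r\,d\tau$ into $(\Lambda/R)\,dx$. Hence the logarithmic scheme satisfies, for $\tau_{\rm in}\le\tau\le0$,

$$|\Delta(\tau,\omega)|=\frac\Lambda R\,\big|Z_u(x,\omega/k)-Z_u(\kappa,\omega/k)\big|,\qquad u\equiv\kappa+\tfrac12\pmod1. \tag{4}$$

Here $x\le\kappa+R=O(R)$, and $u=1/2$ in the aligned case.

The Lindelöf function is $\mu(\sigma)=\inf\{\theta:\zeta(\sigma+it)=O(|t|^\theta)\text{ as }|t|\to\infty\}$. It is continuous, convex, non-increasing and non-negative, with $\mu(1)=0$ and

$$\mu(\sigma)=\mu(1-\sigma)+\tfrac12-\sigma, \tag{5}$$

see [11, Ch. V]. The Lindelöf hypothesis states that $\mu(1/2)=0$, and it follows from the Riemann hypothesis. Bourgain [12] proved $\mu(1/2)\le13/84$. By convexity, on $[0,1]$,

$$\max\{0,\tfrac12-\sigma\}\le\mu(\sigma)\le\bar\mu(\sigma):=\max\Big\{\frac12-\frac{29\sigma}{42},\ \frac{13(1-\sigma)}{42}\Big\}. \tag{6}$$

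Since $\mu$ decreases strictly while it is positive, for $0<\alpha<1$ there is a unique $\gamma(\alpha)\in(0,1)$ with

$$\mu\big(1-\gamma(\alpha)\big)=\alpha/2 .$$

Solving the same equation with $\bar\mu$ in place of $\mu$ gives

$$\gamma_0(\alpha)=\min\Big\{\frac{21\alpha}{13},\ \frac{8+21\alpha}{29}\Big\},\qquad \alpha<\gamma_0(\alpha)\le\gamma(\alpha)\le\frac{1+\alpha}2 .$$

## 3 Trotter Error for Classical Functions

Let $\mathcal B_\alpha$ be the set of periodic functions with $|f|\le1$ and $|f(\boldsymbol x)-f(\boldsymbol y)|\le|\boldsymbol x-\boldsymbol y|^\alpha$. It is the closed unit ball of the Hölder space, hence a complete metric space. A property holds for *generic* $f\in\mathcal B_\alpha$ if it holds outside a meagre subset. By Baire's theorem, such $f$ are dense.

**Theorem 1 (Order of the logarithmic scheme).** *Let $0<\alpha<1$.*

1. *For the aligned logarithmic scheme, $\operatorname{ord}(f)\ge\gamma(\alpha)$ for every $f\in\mathcal B_\alpha$. If $d\ge3$, then $\operatorname{ord}(f)=\gamma(\alpha)$ for generic $f\in\mathcal B_\alpha$.*
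2. *For the logarithmic scheme with arbitrary $r_0$ and $R$, $\operatorname{ord}(f)\ge\gamma_0(\alpha)$ for every $f\in\mathcal B_\alpha$.*

*Both lower bounds on the order also hold, with $\alpha=1/2$, for every $f$ that is Lipschitz on $[0,2\pi)^d$, even if its periodic extension is discontinuous.*

The last sentence covers the case in which the bound of [1] grows like $4^q$. For the steps (3), the error in that case is $O(R^{-37/58+\eta})$ for every $\eta>0$, uniformly in $q$. For periodic Lipschitz functions, letting $\alpha\to1$ gives $O(R^{-1+\eta})$.

The next theorem compares these orders with those of all other schemes. It shows in particular that, for $d\ge3$, no scheme is of first order on a whole class $\mathcal B_\alpha$ with $\alpha<1$.

**Theorem 2 (Optimal order).** *Let $d\ge3$ and $0<\alpha<1$.*

1. *For every scheme, $\operatorname{ord}(f)\le(1+\alpha)/2$ for generic $f\in\mathcal B_\alpha$.*
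2. *There is a scheme, independent of $\alpha$, with $\operatorname{ord}(f)\ge(1+\alpha)/2$ for every $f\in\mathcal B_\alpha$.*
3. *Let $r_0>0$ and $\delta=|\tau_{\rm in}|/R$. The equally spaced scheme $\tau_j=\tau_{\rm in}+(j-\frac12)\delta$, $\varphi_j=\delta\,r(\tau_j)$ has $\operatorname{ord}(f)=\alpha/2$ for generic $f\in\mathcal B_\alpha$.*

**Corollary.** *Let $d\ge3$. The aligned logarithmic scheme attains the optimal order $(1+\alpha)/2$ on $\mathcal B_\alpha$ if and only if $\mu\big(\frac{1+\alpha}2\big)=0$. It does so for all $\alpha\in(0,1)$ if and only if the Lindelöf hypothesis holds.*

*Proof.* By Theorem 1, the optimal order is attained exactly when $\mu(\frac{1-\alpha}2)=\frac\alpha2$. By (5), this is equivalent to $\mu(\frac{1+\alpha}2)=0$. The second claim follows because $\mu$ is continuous, non-negative and non-increasing. ∎

The mechanism behind the theorems is as follows. An $\alpha$-Hölder function couples the low-energy exact state to energy $E$ with amplitude about $E^{-\alpha/2}$. The worst error is therefore governed by $\sup_EE^{-\alpha/2}|\Delta(E)|$, as Propositions 1 and 2 make precise. Equal steps resonate at $E\approx2\pi/\delta$, where the defect is of order one. No choice of $R$ times can keep the defect much below $R^{-1/2}$ at all energies of order $R$. The logarithmic times reach this level at every energy, up to small powers, exactly when zeta sums have square-root cancellation.

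## 4 Trotter Error for Quantum Functions

A *quantum function* is $f(\boldsymbol x)=\langle0|\hat W^\dagger(\boldsymbol x)\hat O\hat W(\boldsymbol x)|0\rangle$, where $\|\hat O\|\le1$ and each parameter enters the circuit $\hat W$ through at most $\nu$ Pauli rotations. It is a trigonometric polynomial of degree at most $\nu$ in each variable [17].

Its potential steps can be implemented by the online procedure of [1]. By [1, App. E], this changes the final state by at most $\sum_j\varphi_j^2+O(R\max_j\varphi_j^3)$ in trace distance, which is $O(1/R)$ for the steps (3).

**Theorem 3 (Optimal exponents).** *Consider the aligned logarithmic scheme, and let $0<\gamma<1$. In each of the following cases, the infimum of the exponents $\theta\ge0$ for which the bound holds with some constant $C$ equals $\mu(1-\gamma)$.*

1. *For fixed $\nu\ge1$: $\mathcal E_R(f,q)\le C\,d^{\theta}R^{-\gamma}$ for all $d,q,R$ and all quantum functions. The potential steps may be exact or online.*
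2. *For fixed $d\ge3$: $\mathcal E_R(f,q)\le C\,4^{\theta q}R^{-\gamma}$ for all $q,R$ and all $f$ with $|f|\le1$.*

*For arbitrary $r_0$ and $R$, both bounds hold whenever $\theta>\bar\mu(1-\gamma)$.*

Thus the training algorithm of [1], without any change, satisfies for every $\eta>0$

$$\mathcal E_R=O\big(\sqrt d\,R^{-1+\eta}\big)\qquad\text{and}\qquad\mathcal E_R=O\big(d^{13/84+\eta}R^{-1/2}\big).$$

For the aligned scheme, the theorem has three further consequences.

- By (6), a bound with rate $R^{-\gamma}$ needs $\theta\ge\gamma-1/2$. The exponent of $\sqrt d$ is therefore the right one as $\gamma\to1$, and the $O(1/R)$ online error does not dominate the Trotter error uniformly in $d$.
- The bound $O(d^\eta R^{-1/2})$ holds for every $\eta>0$ if and only if the Lindelöf hypothesis holds.
- Ford's estimate [14, Thm. 1] gives $\mu(1-\gamma)\le4.45\,\gamma^{3/2}$ for $\gamma\le1/2$. Taking $\gamma$ small, $O(d^\eta)$ steps suffice at fixed error, for every $\eta>0$.

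## 5 Conclusions

We have found the exact trade-off between convergence rate, regularity and dimension for the aligned constant-$b$ steps of [1]. These steps were chosen there to minimize the online error, but they also suppress resonances, and they more than double the order of equal steps on Hölder functions. Any further gain in their exponents is equivalent to a better bound on the growth of $\zeta$.

Our results concern a fixed curve, and we have not optimized the dependence on $k$ and $r_{\rm f}$. The lower bounds do not apply to formulas that are resampled in every run. For $d\le2$ the kinetic energies have unbounded gaps, and for non-aligned $R$ the sums belong to Hurwitz zeta functions. We have not determined the exact order in these two cases, nor for Lipschitz functions with a discontinuous periodic extension.

## Appendix A. From the defect to the error

Let $\hat P_E$ be the spectral projector onto $\hat T\le E$. We say that $f$ is *$\alpha$-regular with constant $K\ge1$* on a given grid if

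$$\|(1-\hat P_E)\hat f\hat P_{E'}\|\le K\,(E'/E)^{\alpha/2}\qquad\text{for all }1\le E'\le E. \tag{7}$$

### A.1 Regular cost functions

**Lemma 1.** *Let $0<\alpha<1$ and $|f|\le1$. Then (7) holds in each of the following cases.*

1. *$f\in\mathcal B_\alpha$, with $K$ independent of $q$.*
2. *$f$ is Lipschitz on $[0,2\pi)^d$ and $\alpha=1/2$, with $K$ independent of $q$.*
3. *$f$ is a quantum function, with $K=(2+\nu^2d)^{\alpha/2}$.*
4. *$f$ is arbitrary, with $K=(dN^2/8)^{\alpha/2}$.*

*Proof.* The left side of (7) is at most 1. In case 4 it vanishes for $E\ge dN^2/8=\|\hat T\|$, which gives the claim.

In case 3, $\hat f$ shifts momenta by vectors $\boldsymbol n$ with $|\boldsymbol n|^2\le\nu^2d$, and reduction modulo $N$ cannot increase the length of a momentum. Since $\frac12(|\boldsymbol m|+|\boldsymbol n|)^2\le|\boldsymbol m|^2+|\boldsymbol n|^2$, the left side vanishes for $E\ge2E'+\nu^2d$. In particular it vanishes when $E/E'\ge2+\nu^2d$.

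For cases 1 and 2, let $\chi=\hat P_{E'}\chi$ be a unit vector and put $M=\sqrt{2E/d}$. A momentum with energy above $E$ has some $|m_\ell|>M$. It thus suffices to bound, for each $\ell$, the part of $\hat f\chi$ with $|m_\ell|>M$, and we may assume $M<N/2$. With $J=\lceil N/M\rceil$ and $M<|m_\ell|\le N/2$,

$$\frac1J\sum_{j=1}^J\big|e^{2\pi im_\ell j/N}-1\big|^2\ge2-\frac{2}{J|\sin(\pi m_\ell/N)|}\ge2-\frac N{J|m_\ell|}\ge1 .$$

That part therefore has norm at most $\max_{j\le J}\|(\hat S_h-1)\hat f\chi\|$, where $\hat S_h$ translates along axis $\ell$ by $h=2\pi j/N\le4\pi/M$. If $f_h$ is the translate of $f$, then

$$(\hat S_h-1)\hat f\chi=(\hat f_h-\hat f)\chi+\hat f_h(\hat S_h-1)\chi .$$

The second term has norm at most $\min\{2,h\sqrt{2E'}\}$. In case 1, the first has norm at most $h^\alpha$.

In case 2, $|f_h-f|\le\min\{2,Ch\}$ except on at most $j$ layers $x_\ell=\text{const}$ next to the boundary. The vector $\chi$ involves at most $2\sqrt{2E'}+1$ values of $m_\ell$. By Cauchy–Schwarz, each layer then carries probability at most $(2\sqrt{2E'}+1)/N$, so these layers contribute $O\big((h\sqrt{E'})^{1/2}\big)$.

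In both cases the total is $O\big((h\sqrt{E'})^\alpha\big)$, and $h=O(\sqrt{d/E})$. ∎

### A.2 Error bound

**Proposition 1.** *Let $f$ satisfy (7) with $0<\alpha<1$. Consider a formula with $\tau_1<\dots<\tau_R<0$ and $\sum_j|\varphi_j|\le\Phi$. Suppose that, for some $0\le\theta<\alpha/2$,*

$$|\Delta(\tau,\omega)|\le B(1+|\omega|)^\theta\qquad\text{for all }\tau\le0,\ \omega\in\mathbb R .$$

*Then*

$$\mathcal E_R(f,q)\le C(1+\Phi)KB+\tfrac12\sum_j\varphi_j^2,$$

*where $C$ depends only on $\alpha$, $\theta$ and the curve.*

*Proof.* **Step 1: regularity of the exact state.** Following [1], let $w=(\hat T+r\hat f)\psi=i\psi'$. On $(\tau_{\rm in},0)$ it satisfies $w'=-i(\hat T+r\hat f)w+r'\hat f\psi$, and $\|w(\tau_{\rm in})\|\le r_0$. Hence

$$\|\psi'(\tau)\|\le r(\tau),\qquad\|\hat T\psi(\tau)\|\le2r(\tau),\qquad\|\psi(\tau)-|\boldsymbol0\rangle\|\le r(\tau)/k .$$

These bounds persist as $r_0\to0$. Extend $\chi(\tau)=\psi(\tau)-|\boldsymbol0\rangle$ from $\tau\le0$ to an even function on $\mathbb R$. Then $\chi$, $\chi'$ and $\hat T\chi$ are bounded in $L^2(\mathbb R)$ by a constant depending only on the curve. Write $\chi(\tau)=\int e^{-i\omega\tau}\tilde\chi(\omega)\,d\omega$. Plancherel's theorem gives

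$$\int\|(1+|\omega|+\hat T)\tilde\chi(\omega)\|^2d\omega\le C .$$

For $n\ge1$, let $\tilde\chi_n(\omega)$ be the spectral part of $\tilde\chi(\omega)$ on which $2^{n-1}<\max\{|\omega|,\hat T\}\le2^n$. Let $\tilde\chi_0(\omega)$ be the part on which this maximum is at most 1. By Cauchy–Schwarz on $|\omega|\le2^n$,

$$\int\|\tilde\chi_n(\omega)\|\,d\omega\le C\,2^{n/2}2^{-n}=C\,2^{-n/2}. \tag{8}$$

**Step 2: summation by parts.** Let $\psi_I(\tau)=e^{i\tau\hat T}\psi(\tau)$, so that $\psi_I'=-ir\hat F\psi_I$. With the signed measure $d\xi=\sum_j\varphi_j\delta_{\tau_j}-r\,d\tau$, define

$$G(\tau)=\int_{(-\infty,\tau]}\hat F(s)\psi_I(s)\,d\xi(s).$$

Let $\hat U_j$ be the product of the $j$ rightmost exponentials in (1), and set $\hat U_0=1$, $\tau_0=-\infty$, $\tau_{R+1}=0$. Telescoping gives

$$\hat U_R^\dagger\psi(0)-|\boldsymbol0\rangle=\sum_{j=1}^R(\hat U_j^\dagger-\hat U_{j-1}^\dagger)\psi_I(\tau_j)+\sum_{j=0}^R\hat U_j^\dagger\big[\psi_I(\tau_{j+1})-\psi_I(\tau_j)\big].$$

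The operator $\hat U_j^\dagger-\hat U_{j-1}^\dagger$ has norm at most $|\varphi_j|$, and it differs from $i\varphi_j\hat U_{j-1}^\dagger\hat F(\tau_j)$ by at most $\varphi_j^2/2$. Up to a vector of norm at most $\frac12\sum_j\varphi_j^2$, the right side is therefore

$$i\sum_{j=0}^R\hat U_j^\dagger\big[G(\tau_{j+1})-G(\tau_j)\big]=i\hat U_R^\dagger G(0)-i\sum_{j=1}^R(\hat U_j^\dagger-\hat U_{j-1}^\dagger)G(\tau_j).$$

It follows that

$$\mathcal E_R(f,q)\le\|\tilde\psi-\psi(0)\|\le(1+\Phi)\sup_{\tau\le0}\|G(\tau)\|+\tfrac12\sum_j\varphi_j^2. \tag{9}$$

**Step 3: the bound on $G$.** Since $\hat F(s)\psi_I(s)=e^{is\hat T}\hat f\psi(s)$, Fubini's theorem and (8) give

$$G(\tau)=\Delta(\tau,\hat T)\hat f|\boldsymbol0\rangle+\sum_{n\ge0}\int\Delta(\tau,\hat T-\omega)\,\hat f\,\tilde\chi_n(\omega)\,d\omega .$$

Let $|\omega|\le2^n$, and let $v=\hat P_{2^n}v$ be a unit vector. Split $\hat fv$ into its parts with $\hat T\le2^n$ and with $2^l<\hat T\le2^{l+1}$ for $l\ge n$. By (7) and $\theta<\alpha/2$,

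$$\|\Delta(\tau,\hat T-\omega)\hat fv\|\le CB\Big(2^{n\theta}+K\sum_{l\ge n}2^{l\theta}2^{-(l-n)\alpha/2}\Big)\le CKB\,2^{n\theta}.$$

This applies to each $\tilde\chi_n(\omega)$, and to $|\boldsymbol0\rangle$ with $n=0$. By (8), $\|G(\tau)\|\le CKB\sum_n2^{n(\theta-1/2)}$. The series converges because $\theta<1/2$, and (9) completes the proof. ∎

## Appendix B. From the error to the defect

The defect appears at first order in the amplitude of $f$. To show that higher orders cannot hide it, we use analyticity in that amplitude.

**Lemma 2.** *Consider any formula with $\sum_j|\varphi_j|\le\Phi$, and let $|f|\le1$. Suppose that $\mathcal E_R(zf,q)\le\varepsilon$ for all $z$ in an interval $I\subseteq[-1,1]$ of length $\rho>0$. Then, for $0<\eta<1$ and $\boldsymbol m\ne\boldsymbol0$,*

$$|\langle\boldsymbol m|\hat f|\boldsymbol0\rangle|\,\big|\Delta(|\boldsymbol m|^2/2)\big|\le C\varepsilon^{1-\eta},$$

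*where $C$ depends only on $\Phi,\Lambda,\rho,\eta$.*

*Proof.* Let $g(z)$ be the $(\boldsymbol m,\boldsymbol0)$ matrix element of the Trotterized minus the exact final density matrix, for the cost function $zf$. A traceless Hermitian matrix has operator norm at most half its trace norm, so $|g|\le\varepsilon$ on $I$.

Expanding (1) and the Dyson series gives $g(z)=\sum_{n\ge1}g_nz^n$, with

$$|g_n|\le\frac{2M^n}{n!},\qquad M=2\max\{\Phi,\Lambda\},\qquad g_1=-i\langle\boldsymbol m|\hat f|\boldsymbol0\rangle\,\Delta(|\boldsymbol m|^2/2).$$

We may assume $0<\varepsilon<1$, since $|g_1|\le2M$. On $I$, the Taylor polynomial of degree $n\ge1$ is bounded by $\varepsilon+\delta_n$, where $\delta_n=2e^MM^{n+1}/(n+1)!$.

By Bernstein's growth inequality, a polynomial of degree $n$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|w|)^n$ at every $w\in\mathbb C$. After rescaling $I$, our polynomial is thus bounded by $A^n(\varepsilon+\delta_n)$ on the unit disc, where $A=10/\rho$. Cauchy's estimate gives

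$$|g_1|\le A^n(\varepsilon+\delta_n).$$

Take $n=\lceil\eta\ln(1/\varepsilon)/\ln A\rceil$. Then $A^n\varepsilon\le A\varepsilon^{1-\eta}$. Since $\delta_n$ decays faster than any exponential, also $A^n\delta_n\le CA^{-n/\eta}\le C\varepsilon$. ∎

By Legendre's three-square theorem, every positive integer congruent to 2 modulo 4 is a sum of three squares. Hence, for $d\ge3$, every odd integer $E\ge1$ equals $|\boldsymbol m|^2/2$ for some $\boldsymbol m\in\mathbb Z^d$. This is our only use of $d\ge3$.

**Proposition 2.** *Let $d\ge3$ and $\gamma>0$, and fix a scheme. If $\{f\in\mathcal B_\alpha:\operatorname{ord}(f)>\gamma\}$ is not meagre, then there is a constant $C$ such that*

$$|\Delta(E)|\le C|E|^{\alpha/2}R^{-\gamma} \tag{10}$$

*for all odd integers $E$ and all $R$ of the scheme.*

*Proof.* The set is covered by the countably many closed sets

$$\{f\in\mathcal B_\alpha:\ \mathcal E_R(f,q)\le MR^{-\gamma'}\text{ for all }R,q\},\qquad M\in\mathbb N,\quad\gamma'\in\mathbb Q,\quad\gamma'>\gamma .$$

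One of them has nonempty interior in $\mathcal B_\alpha$. It therefore contains a closed ball of the Hölder space, say with center $f_0$ and radius $2\rho$. If $h$ has Hölder norm at most $\rho$, then $z(f_0+h)$ lies in this ball for all $z\in[1-\rho,1]$.

Apply Lemma 2 to $f_0+h$ and to $f_0$, with $\eta=1-\gamma/\gamma'$. The triangle inequality gives

$$|\langle\boldsymbol m|\hat h|\boldsymbol0\rangle|\,\big|\Delta(|\boldsymbol m|^2/2)\big|\le CR^{-\gamma},$$

with $C$ independent of $h,\boldsymbol m,q,R$.

Given an odd $E\ge1$, choose $\boldsymbol m$ with $|\boldsymbol m|^2=2E$ and a grid with $N>2\max_\ell|m_\ell|$. The function $h=\frac\rho2|\boldsymbol m|^{-\alpha}\cos(\boldsymbol m\cdot\boldsymbol x)$ has Hölder norm at most $\rho$, and $\langle\boldsymbol m|\hat h|\boldsymbol0\rangle=\frac\rho4|\boldsymbol m|^{-\alpha}$. This proves (10) for $E>0$. For $E<0$ use $\Delta(-E)=\overline{\Delta(E)}$. ∎

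## Appendix C. Zeta sums

We need the classical relation between $\mu$ and zeta sums, in a form adapted to (4).

**Lemma 3.** *Let $0<\sigma<1$. The bound*

$$|Z_u(x,t)|\le C(1+|t|)^\theta(1+x)^\sigma\qquad(x\ge0,\ t\in\mathbb R)$$

*holds for $u=1/2$ if $\theta>\mu(\sigma)$. It holds uniformly in $u\in(0,1]$ if $\theta>\bar\mu(\sigma)$.*

*Proof.* If $\phi$ is real and $\phi'$ is monotone with $|\phi'|\le1/2$ on an interval, then $\sum e^{2\pi i\phi(n)}=\int e^{2\pi i\phi(y)}dy+O(1)$ over that interval [11, Lemma 4.8]. Hence $Z_u(x,t)=Z_u(X,t)+O(1)$ for $x\ge X=\max\{3,|t|\}$. The case $x\le3$ is trivial, so we may assume $3\le x\le|t|$. The term $x^{1+it}/(1+it)$ then has modulus at most 1, and only the sum remains to be bounded.

*The case $u=1/2$.* Let $S(x)=\sum_{1\le n\le x}n^{it}$. Separating the odd integers shows that our sum equals $2^{-it}S(2x)-S(x)$. It suffices to bound $S(y)$ for half-integers $y$ with $3\le y\le2|t|+1$. Perron's formula [11, Lemma 3.12], with $c=1+1/\ln y$ and $H=|t|/2$, gives

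$$S(y)=\frac1{2\pi i}\int_{c-iH}^{c+iH}\zeta(s-it)\frac{y^s}s\,ds+O(\ln|t|).$$

Move the contour to $\operatorname{Re}s=\sigma$. No pole is crossed, because $H<|t|$. Fix $\mu(\sigma)<\theta'<\theta$. By the Phragmén–Lindelöf principle, $\zeta(s-it)=O(|t|^{\theta'})$ on the whole rectangle. The horizontal sides contribute $O(|t|^{\theta'})$, and the vertical side contributes $O(|t|^{\theta'}y^\sigma\ln|t|)$. This proves the first claim.

*General $u$.* An exponent pair $(p,p')$ gives

$$\sum_{n\in I}(n+u)^{it}=O\big((|t|/M)^pM^{p'}\big)$$

for intervals $I\subseteq[M,2M]$ with $1\le M\le|t|$ [13, Ch. 3]. The bound is uniform in $u$, because each derivative of $\ln(y+u)$ equals that of $\ln y$ up to a factor $1+O(1/M)$.

Exponent pairs form a convex set. It contains $(0,1)$, $(\frac12,\frac12)$ and, by [12], $(\frac{13}{84}+\eta,\frac{55}{84}+\eta)$ for all small $\eta>0$. It therefore contains pairs with $p'-p=\sigma$ and $p$ arbitrarily close to $\bar\mu(\sigma)$. Summing over dyadic $M\le x$ gives $O(|t|^px^\sigma)$. ∎

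**Lemma 4.** *Let $0\le P<Q$ be integers, $0<\sigma<1$ and $\theta\ge0$. Suppose that*

$$|Z_{1/2}(Qn,t)-Z_{1/2}(Pn,t)|\le Ct^\theta n^\sigma$$

*for all integers $n\ge1$ and all $t$ in an infinite arithmetic progression in $[1,\infty)$. Then $\mu(\sigma)\le\theta$.*

*Proof.* Write $Z(x)=Z_{1/2}(x,t)$. We have $|Z(x)-Z(x')|\le2|x-x'|+1$. Rounding $x$ up to a multiple of $Q$ therefore gives

$$|Z(x)-Z(xP/Q)|\le Ct^\theta x^\sigma\qquad\text{for all real }x\ge1 .$$

Iterate until the argument drops below 1, where $|Z|\le2$. The bounds form a geometric series, so $|Z(x)|\le Ct^\theta x^\sigma$ for $x\ge1/2$.

For $\operatorname{Re}s>1$, partial summation gives

$$(2^{s-it}-1)\,\zeta(s-it)=\sum_{n\ge0}(n+\tfrac12)^{it-s}=s\int_{1/2}^\infty\frac{Z(x)}{x^{s+1}}dx+\frac{s\,2^{s-1-it}}{(1+it)(s-1-it)} .$$

The equality of the two outer expressions extends to $\operatorname{Re}s>\sigma$ by analytic continuation.

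Take $s=\sigma'+iv$, with $\sigma<\sigma'<1$ and $|v|$ at most the step of the progression. The right side is $O(t^\theta)$, and $|2^{s-it}-1|\ge2^{\sigma'}-1>0$. The values $t-v$ cover all large real numbers, so $\mu(\sigma')\le\theta$. Now let $\sigma'\to\sigma$. ∎

## Appendix D. Proofs of the theorems

For the aligned scheme, write $r_0/r_{\rm f}=P/Q$ in lowest terms. Its step counts are $R=(Q-P)n$ with $n\ge1$, and then $\kappa=Pn$ and $\kappa+R=Qn$. Combining (4) with Lemmas 3 and 4 gives two statements, for $0<\gamma<1$.

**(U)** For the aligned scheme and $\theta>\mu(1-\gamma)$, we have $|\Delta(\tau,\omega)|\le C(1+|\omega|)^\theta R^{-\gamma}$. The same holds without alignment if $\theta>\bar\mu(1-\gamma)$.

**(L)** Let $\theta\ge0$. Suppose that the aligned scheme satisfies $|\Delta(E)|\le CE^\theta R^{-\gamma}$ for all its $R$ and all $E$ in an infinite arithmetic progression of positive numbers. Then $\mu(1-\gamma)\le\theta$.

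### D.1 Proof of Theorem 1

Let $0<\gamma<\gamma(\alpha)$, and choose $\theta$ with $\mu(1-\gamma)<\theta<\alpha/2$. Lemma 1, Proposition 1 and (U) give

$$\mathcal E_R(f,q)\le CKR^{-\gamma}+\frac{\Lambda^2}{2R},$$

with $K$ independent of $q$. Hence $\operatorname{ord}(f)\ge\gamma(\alpha)$. Using $\bar\mu$ instead of $\mu$ proves part 2, and case 2 of Lemma 1 proves the final sentence of the theorem.

Now let $d\ge3$ and $\gamma(\alpha)<\gamma<1$. If $\{f:\operatorname{ord}(f)>\gamma\}$ were not meagre, Proposition 2 and (L) would give $\mu(1-\gamma)\le\alpha/2$. This contradicts $\gamma>\gamma(\alpha)$. Taking the union over a sequence $\gamma\downarrow\gamma(\alpha)$ shows that $\operatorname{ord}(f)\le\gamma(\alpha)$ for generic $f$. ∎

### D.2 Proof of Theorem 2

*Part 1.* As above, it suffices to contradict (10) for each $\gamma>(1+\alpha)/2$. Fix an even integer $L\ge2$, and consider the $2R\times2R$ matrix

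$$A_{ll'}=\sum_{j=1}^R\varphi_je^{iE_{l-l'}\tau_j}=\tilde r(E_{l-l'})+\Delta(E_{l-l'}),\qquad E_n=1+nL .$$

Each $j$ contributes a matrix of rank at most one, so $\operatorname{rank}A\le R$.

The energies that occur are odd and have modulus at most $2RL$. By (10), their defects are bounded by some $\varepsilon_R=o(R^{-1/2})$. By (2), $|\tilde r(\omega)|\le2r_{\rm f}/|\omega|$, so that $\sum_{n\ne0}|\tilde r(E_n)|^2\le C_0/L^2$ with $C_0$ independent of $L$.

The inequality $|\operatorname{tr}A|^2\le\operatorname{rank}A\cdot\sum_{l,l'}|A_{ll'}|^2$ now gives

$$4R^2|A_{11}|^2\le2R^2\Big(|A_{11}|^2+\frac{2C_0}{L^2}+4R\,\varepsilon_R^2\Big).$$

Letting $R\to\infty$ yields $|\tilde r(1)|^2\le2C_0/L^2$. But $|\tilde r(1)|\ge(r_{\rm f}-r_0)/\sqrt{k^2+1}>0$, which is a contradiction for large $L$.

*Part 2.* We select the times at random once for each $R$, and then keep them fixed. In (3), replace $\kappa+j-\frac12$ by independent variables $y_j$, uniform on $(\kappa+j-1,\kappa+j)$. Put $t=\omega/k$ and

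$$S_J(t)=\sum_{j=2}^J\big(y_j^{it}-\mathbb E\,y_j^{it}\big).$$

Use the substitution that led to (4), and bound the first interval and the last incomplete one trivially. This gives

$$|\Delta(\tau,\omega)|\le\frac\Lambda R\Big(4+\max_{J\le R}|S_J(t)|\Big).$$

The $j$-th term of $S_J$ has modulus at most $\min\{2,|t|/(j-1)\}$. The squares of these bounds sum to at most $V=4\min\{R,|t|\}$. For $t\ne0$, Hoeffding's inequality for the real and imaginary parts gives $\Pr(|S_J(t)|>s)\le4e^{-s^2/(4V)}$, while $S_J(0)=0$.

Take $s^2=20V\ln\big(2R(1+|t|)\big)$. Summed over $J\le R$ and $t\in R^{-2}\mathbb Z$, the failure probabilities are at most $4R(2R)^{-5}(1+2R^2)<1$. We fix an outcome with no failure.

The function $(\kappa+R)^{-it}S_J(t)$ has derivative at most $2R\ln R$ in modulus. Rounding $t$ towards zero to $R^{-2}\mathbb Z$ therefore changes $|S_J(t)|$ by at most 1. Hence, for all $\tau,\omega$ and all $0<\eta<\theta<1/2$,

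$$|\Delta(\tau,\omega)|\le\frac CR\Big(1+\sqrt{\min\{R,|t|\}\,\ln\big(2R(1+|t|)\big)}\Big)\le C'(1+|\omega|)^\theta R^{-1/2-\theta+2\eta}.$$

Apply Lemma 1 and Proposition 1, and let $\eta\downarrow0$ and $\theta\uparrow\alpha/2$.

*Part 3.* The defect is the error of a Riemann sum, so

$$|\Delta(\tau,\omega)|\le C\min\{1,(1+|\omega|)/R\}\le C(1+|\omega|)^\theta R^{-\theta}$$

for $0\le\theta\le1$. Lemma 1 and Proposition 1 give $\operatorname{ord}(f)\ge\alpha/2$.

Conversely, choose an odd integer $E=2\pi/\delta+v$ with $|v|\le1$. The phase $e^{2\pi i\tau_j/\delta}$ does not depend on $j$, so

$$\Big|\sum_j\varphi_je^{iE\tau_j}\Big|=|\tilde r(v)|+O(1/R),\qquad\tilde r(E)=O(1/R).$$

By (2), $|\Delta(E)|$ is bounded below for large $R$, while $E=O(R)$. This contradicts (10) for every $\gamma>\alpha/2$. ∎

### D.3 Proof of Theorem 3

*Upper bounds.* By (6), $\bar\mu(1-\gamma)<1/2$, so it suffices to treat $\mu(1-\gamma)<\theta<1/2$. Put $\alpha=2\theta$, and apply (U) with an exponent strictly between $\mu(1-\gamma)$ and $\theta$. Proposition 1 gives $\mathcal E_R\le CKR^{-\gamma}$, with $C$ independent of $d$ and $q$.

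By Lemma 1, we can take $K=(2+\nu^2d)^\theta$ in case 1 and $K=(d\,4^q/8)^\theta$ in case 2. The non-aligned statement follows in the same way with $\bar\mu$.

*Lower bound in case 1.* Suppose that the bound holds with exponent $\theta$. For $|z|\le1$, apply $\hat R_Y(x_1),\dots,\hat R_Y(x_d)$ to one qubit and the fixed gate $\hat R_Y(\arccos z)$ to a second one, and take $\hat O=\hat Z\otimes\hat Z$. This circuit has $\nu=1$ and cost function $z\cos(x_1+\dots+x_d)$.

Lemma 2, with $I=[-1,1]$, $q=2$ and $\boldsymbol m=(1,\dots,1)$, gives

$$|\Delta(d/2)|\le C\,d^{\theta}R^{-\gamma(1-\eta)}\qquad\text{for all }d\ge1 .$$

By (L), $\mu(1-\gamma(1-\eta))\le\theta$. Letting $\eta\to0$ gives $\mu(1-\gamma)\le\theta$.

The online procedure changes the error by $O(1/R)$, uniformly in $d$ and $q$. Since $\gamma<1$ and $\theta\ge0$, it affects neither direction.

*Lower bound in case 2.* For odd $E\ge1$, choose $\boldsymbol m$ with $|\boldsymbol m|^2=2E$. Let $N=2^q$ be the least power of two above $2\max_\ell|m_\ell|$, so that $N\ge4$ and $4^q\le32E$. Lemma 2, applied to $\cos(\boldsymbol m\cdot\boldsymbol x)$ with $I=[-1,1]$, gives $|\Delta(E)|\le CE^\theta R^{-\gamma(1-\eta)}$. We conclude by (L) as in case 1. ∎
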